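# On Dimensions, Zero Patterns and Projections of Maximal Convex Subcones of the $P_0$-Matrix Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a maximal convex subcone of the cone of $n\times n$ $P_0$-matrices can be. The cone of nonsymmetric positive semidefinite matrices and the triangular cones are maximal, with dimensions $n^2$ and $n(n+1)/2$. First, we characterize the zero patterns of maximal convex subcones; every irreducible pattern occurs. For $n\ge3$ we also give an explicit simplicial one of dimension $2n$. Next, we prove that for large $n$ ($n\ge 2\cdot10^7$ suffices) the possible dimensions are exactly $n+2,n+3,\dots,n^2$. The lower bound $n+2$ holds for all $n\ge3$. Finally, we show that every closed convex cone of $m\times m$ $P_0$-matrices containing the nonnegative diagonal matrices is the closure of a principal projection of a maximal convex subcone of order $6m^2-2m+1$.

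**Keywords:** $P_0$-matrix; maximal convex subcone; dimension; zero pattern; principal submatrix.

**AMS subject classification:** 15B48, 52A20, 90C33.

## 1 Introduction

Throughout, $\mathcal M^n$ is the Euclidean space of real matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and norm $\|\cdot\|$. The matrices with no negative principal minor form the cone $\mathcal P_0$, and those with all principal minors positive form the set $\mathcal P$. Both classes are basic in linear complementarity [3]. For $n\ge2$ the cone $\mathcal P_0$ is not convex. A convex cone in $\mathcal P_0$ that lies in no larger one is a *maximal convex subcone*, or a *maximal cone* for short. Its dimension is that of its linear span.

Wang, Xiu and Han [8] proved that the nonsymmetric positive semidefinite cone $\mathcal M^n_+=\{X:u^TXu\ge0\ \forall u\}$ is a maximal cone. They proved the same for the cones $\mathcal M_u$ and $\mathcal M_l$ of upper and lower triangular matrices with nonnegative diagonal. Thus a maximal cone may have empty interior, although $\mathcal P_0$ is the closure of the open set $\mathcal P$. How thin can it be?

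These examples suggest that a maximal cone has dimension at least $n(n+1)/2$, that it is thin only when it is reducible, and that its principal submatrices again form maximal cones. All three suggestions are wrong, and the following statements replace them.

- For $n\ge3$, every maximal cone has dimension at least $n+2$. For $n\ge2\cdot10^7$, every dimension from $n+2$ to $n^2$ occurs (Theorem 4.5). Since a maximal cone contains all nonnegative diagonal matrices, the thinnest ones have just two off-diagonal degrees of freedom.

- A zero pattern with free diagonal is spanned by a maximal cone if and only if, for each missing position $(j,i)$, its digraph has a path from $i$ to $j$ (Theorem 3.3). For example, the tridiagonal matrices contain a maximal cone.

- Up to closure, the leading $m\times m$ submatrices of a maximal cone of larger order can form any closed convex subcone of $\mathcal P_0$ that contains the nonnegative diagonal matrices (Theorem 5.2).

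We have not found these questions in the literature. Convex sets of invertible matrices have been studied in connection with the Lyapunov equation [2] and with $P$-matrices [7]. Sign-nonsingular patterns with positive diagonal [1] give further convex subcones of $\mathcal P_0$. These span coordinate subspaces, and by Corollary 3.4 a maximal cone with such a span has dimension at least $2n$ when $n\ge3$.

The closest precedent is linear. Fillmore, Laurie and Radjavi [6] asked whether a maximal space of singular $n\times n$ matrices can have dimension below $n$, and Draisma [4] found examples of dimension 8. Our test for maximality (Fact 3) is a one-sided form of his tangent space criterion, and related large-parameter arguments appear in [8, Section 4]. The additional difficulty here is that all principal minors must stay nonnegative on the whole cone.

Section 2 collects elementary facts, and Section 3 treats zero patterns. In Section 4 we develop a way to force linear relations between entries and use it to determine the dimensions. Section 5 applies the same method to projections.

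## 2 Preliminaries

**$P_0$-matrices** For $u\in\mathbb R^n$ put $u^\beta=\prod_{i\in\beta}u_i$, and let the empty minor be 1. Then
$$\det(X+\operatorname{Diag}(u))_{\alpha\alpha}=\sum_{\beta\subseteq\alpha}u^{\alpha\setminus\beta}\det X_{\beta\beta}.\tag{2.1}$$

**Fact 1** Adding a nonnegative diagonal matrix preserves $\mathcal P_0$ and $\mathcal P$.

The cone $\mathcal P_0$ is closed. It is preserved by transposition and by multiplying a row by a nonnegative number. It contains every row diagonally dominant matrix with nonnegative diagonal. A matrix with positive definite symmetric part belongs to $\mathcal P$.

**Maximal cones** Convex cones are taken to contain 0. By Zorn's lemma, each convex cone in $\mathcal P_0$ lies in a maximal cone. The following criterion is (4.2) of [8]. It holds because $B+\mathcal K\subseteq\mathcal P_0$ is equivalent to $\mathbb R_+B+\mathcal K\subseteq\mathcal P_0$.

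**Fact 2** A convex cone $\mathcal K\subseteq\mathcal P_0$ is maximal if and only if $B+\mathcal K\subseteq\mathcal P_0$ implies $B\in\mathcal K$.

In particular, every maximal cone contains the nonnegative diagonal matrices.

**Cofactors** Let $\operatorname{cof}Y$ be the matrix of cofactors of $Y$. If $Y$ is singular of order $k\ge2$, then
$$\det(B+\theta Y)=\theta^{k-1}\langle\operatorname{cof}Y,B\rangle+O(\theta^{k-2})\qquad(\theta\to\infty).\tag{2.2}$$

**Fact 3** If $Y$ is singular and $\det(B+\theta Y)\ge0$ for all $\theta>0$, then $\langle\operatorname{cof}Y,B\rangle\ge0$.

**Basic notations**

- $[n]$: the set $\{1,\dots,n\}$.
- $E^{ij}$: the matrix unit at position $(i,j)$.
- $\mathcal D$, $\mathcal D_+$: the diagonal and the nonnegative diagonal matrices.
- $\mathcal K_\alpha$: the principal projection $\{X_{\alpha\alpha}:X\in\mathcal K\}$.
- $G$: a set of off-diagonal positions, viewed as the arcs of a digraph on $[n]$.
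- $V_G$: the space $\mathcal D+\operatorname{span}\{E^{ij}:(i,j)\in G\}$.

## 3 Zero patterns

We begin with an explicit cone that is both thin and irreducible.

**Proposition 3.1** *Let $n\ge3$ and read indices modulo $n$. Let $\mathcal Z$ consist of the matrices with*
$$|X_{a,a+1}|\le X_{a+2,a+2}\quad\text{for all }a,$$
*and with all other off-diagonal entries zero. Then $\mathcal Z$ is a maximal cone. It is simplicial of dimension $2n$.*

**Proof.** The cone is generated by the $2n$ linearly independent matrices $Z_a^\pm=E^{a+2,a+2}\pm E^{a,a+1}$. A proper principal minor of $X\in\mathcal Z$ is a product of diagonal entries, and
$$\det X=\prod_aX_{aa}+(-1)^{n-1}\prod_aX_{a,a+1}\ge0.$$
So $\mathcal Z\subseteq\mathcal P_0$.

Suppose $B+\mathcal Z\subseteq\mathcal P_0$. We show by induction that $B_{i+\ell,i}=0$ for $1\le\ell\le n-2$. Take $\alpha=\{i,\dots,i+\ell\}$ and $X=\sum_{a=i}^{i+\ell-1}Z_a^{\pm}$, with arbitrary signs. Column $i$ of $X_{\alpha\alpha}$ vanishes, so only the cofactors in that column can be nonzero.

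The cofactor at $(i,i)$ is the determinant of a triangular matrix with diagonal entry $X_{i+1,i+1}=0$, so it vanishes. The entries $B_{ai}$ with $i<a<i+\ell$ vanish by induction. The cofactor at $(i+\ell,i)$ is $(-1)^\ell$ times the product of the chosen signs. Fact 3 therefore gives $\pm B_{i+\ell,i}\ge0$ for both signs.

Thus $B$ has the same zero pattern as $\mathcal Z$. For $X=\sum_{a\ne i}Z_a^\pm$, the coefficient of $\theta^{n-1}$ in $\det(B+\theta X)$ is $B_{i+2,i+2}\pm B_{i,i+1}$. Both signs occur, and the coefficient must be nonnegative. Hence $B\in\mathcal Z$, and Fact 2 applies. □

For a general pattern we exclude the missing positions one after another. The next lemma shows that earlier choices never obstruct a later one.

**Lemma 3.2** *Let $C\subseteq\mathcal P\cap V_G$ be nonempty and compact, and let $\sigma=\pm1$. Suppose that $i\ne j$, that $(j,i)\notin G$, and that $G$ has a path from $i$ to $j$. Then there is $M\in V_G$, triangular after a simultaneous permutation of rows and columns and with nonnegative diagonal, such that:*

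*(i) $X+\theta M\in\mathcal P$ for all $X\in C$ and $\theta\ge0$;*

*(ii) if $B\in\mathcal M^n$ and $\sigma B_{ji}>0$, then $B+\theta M\notin\mathcal P_0$ for large $\theta$.*

**Proof.** Fix a simple path from $i$ to $j$. Let $N$ have entries $\pm1$ on its arcs and zeros elsewhere. Put
$$W=[n]\setminus\{i,j\},\qquad I_W=\sum_{a\in W}E^{aa},\qquad M=N+\rho I_W,$$
with $\rho\ge1$ to be chosen.

On the vertex set of the path, $M$ has zero column $i$ and zero row $j$. The only nonzero cofactor of this submatrix is at $(j,i)$, and up to sign it is the product of the entries on the arcs. Choose these entries so that the cofactor is $-\sigma$. Then (ii) follows from (2.2).

For (i), fix $\alpha\subseteq[n]$ and put $w=|\alpha\cap W|$, $h=\max\{1,\theta\rho\}$ and $Y=X+\theta\rho I_W$. By (2.1) and compactness,
$$\det Y_{\alpha\alpha}\ge c\,h^w,$$
where $c>0$ depends only on $C$.

The difference $\det(Y+\theta N)_{\alpha\alpha}-\det Y_{\alpha\alpha}$ is a sum of terms $\pm\theta^{|F|}\mu_F$. Here $F$ runs over the nonempty sets of path arcs inside $\alpha$, and $\mu_F$ is the minor of $Y_{\alpha\alpha}$ left after deleting the rows of their tails and the columns of their heads. This minor is a polynomial in $\theta\rho$, with coefficients bounded on $C$. Its degree is at most the number of indices of $\alpha\cap W$ not touched by $F$.

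We claim that this degree is at most $w-|F|$. If $F$ is not the whole path, each component of $F$ contains at most one of $i,j$, so $F$ touches at least $|F|$ indices of $W$. If $F$ is the whole path, it touches $|F|-1$ of them, but the coefficient of $(\theta\rho)^{w-|F|+1}$ is $\pm X_{ji}=0$. This proves the claim.

Since $\theta\le h/\rho$, each term is at most $c'h^w/\rho$ in absolute value, where $c'$ depends only on $C$. So (i) holds for large $\rho$. □

**Theorem 3.3** *For a digraph $G$ on $[n]$, the following are equivalent:*

*(i) $V_G$ is the span of a maximal cone;*

*(ii) $V_G$ contains a maximal cone;*

*(iii) whenever $i\ne j$ and $(j,i)\notin G$, there is a path from $i$ to $j$ in $G$.*

**Proof.** (i)⇒(ii) is clear.

(ii)⇒(iii). Let $\mathcal K\subseteq V_G$ be maximal, and suppose there is no path from $i$ to $j$. Then the arc $(j,i)$ lies on no cycle of $G\cup\{(j,i)\}$. So adding $E^{ji}$ changes no principal minor of any matrix in $V_G$. By Fact 2, $E^{ji}\in\mathcal K$, and hence $(j,i)\in G$.

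(iii)⇒(i). The complement of $V_G$ is covered by the compact sets
$$\{B:\|B\|\le R,\ \sigma B_{ji}\ge1/R\},\qquad i\neq j,\ (j,i)\notin G,\ \sigma=\pm1,\ R=1,2,\dots$$
List them as $Q_1,Q_2,\dots$. Start with $C_0=\{I+Y:Y\in V_G,\ \|Y\|\le1/2\}$, which lies in $\mathcal P$ and spans $V_G$.

Given a compact convex set $C_{k-1}\subseteq\mathcal P\cap V_G$, apply Lemma 3.2 with the data of $Q_k$ to obtain $M$. For $\varepsilon>0$, the sets
$$O_\varepsilon=\{B: B+\theta(M+\varepsilon I)\notin\mathcal P_0\text{ for some }\theta>0\}$$
are open, and by Fact 1 they grow as $\varepsilon$ decreases. They cover $Q_k$, by Lemma 3.2(ii) and the closedness of $\mathcal P_0$. Hence $Q_k\subseteq O_\varepsilon$ for one $\varepsilon$. Put
$$C_k=\operatorname{conv}(C_{k-1}\cup\{M+\varepsilon I\}).$$
This set lies in $\mathcal P\cap V_G$, by Lemma 3.2(i), Fact 1 and the triangularity of $M$.

Let $\mathcal K$ be a maximal cone containing the convex cone $\bigcup_k\mathbb R_+C_k$. By construction $\mathcal K$ meets no $Q_k$. So $C_0\subseteq\mathcal K\subseteq V_G$. □

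**Corollary 3.4** *For $n\ge3$, the dimensions of the maximal cones whose span has the form $V_G$ are exactly $2n,2n+1,\dots,n^2$.*

**Proof.** Every digraph containing a Hamiltonian cycle satisfies (iii), which gives all the listed dimensions.

Conversely, let $G$ satisfy (iii). We must show that it has at least $n$ arcs, which is clear if $G$ is strongly connected. Otherwise (iii) gives an arc between any two vertices in different strong components, hence at least $n-1$ such arcs. A component with more than one vertex supplies further arcs. If there is no such component, $G$ has $\binom n2\ge n$ arcs. □

## 4 Dimensions

We first prove the lower bound.

**Proposition 4.1** *For $n\ge3$, every maximal cone $\mathcal K$ has dimension at least $n+2$.*

**Proof.** Suppose not. Since $\mathcal D_+\subseteq\mathcal K$, the span of $\mathcal K$ is $\mathcal D+\mathbb RA$, where $A$ has zero diagonal and may be 0. Replacing $A$ by $-A$ if necessary, we may assume $D_0+A\in\mathcal K$ for some $D_0\in\mathcal D_+$.

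Multiplying the off-diagonal part of one row by a number in $[0,1]$ preserves $\mathcal P_0$: scale the whole row, and restore the diagonal entry by Fact 1. Call this *shrinking* the row.

Fix $v\in[n]$ and put $B=\beta I+A-E^{vv}A$, where $\beta$ exceeds every entry of $D_0$ and every absolute row sum of $A$. Let $X=D+tA\in\mathcal K$, so that $D\in\mathcal D_+$. The off-diagonal part of $X+B$ agrees with $tA$ in row $v$ and with $(t+1)A$ in the other rows. There are three cases.

- If $t\ge0$, we obtain $X+B$ from $X+D_0+A\in\mathcal K$ by shrinking row $v$ by $t/(t+1)$ and adding $\beta I-D_0$.
- If $t\le-1$, we obtain it from $X$ by shrinking the other rows by $(t+1)/t$ and adding $\beta I$.
- If $-1<t<0$, it is diagonally dominant with positive diagonal.

In each case $X+B\in\mathcal P_0$, so $B\in\mathcal K$ by Fact 2. Thus $E^{vv}A\in\mathbb RA$ for every $v$, and $A$ has at most one nonzero row. By transposition it has at most one nonzero column. Hence $\mathcal K\subseteq V_G$ with $|G|\le1$. For $n\ge3$ this contradicts Theorem 3.3. □

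By Corollary 3.4, going below $2n$ requires linear relations between distinct entries. The next lemma lets us impose such relations on many principal submatrices at once.

Let $\mathcal C\subseteq\mathcal M^n$ be a convex cone, not necessarily contained in $\mathcal P_0$. Call $\alpha\subseteq[n]$ *admissible* for $\mathcal C$ if $\mathcal C_\alpha$ consists of $P_0$-matrices. Subsets of admissible sets are admissible.

**Lemma 4.2** *For every convex cone $\mathcal C\subseteq\mathcal M^n$ there is a maximal cone $\mathcal K$ such that:*

*(i) $\mathcal C\subseteq\operatorname{span}\mathcal K$;*

*(ii) $X_{\alpha\alpha}+\varepsilon I\in\mathcal K_\alpha$ for all admissible $\alpha$, all $X\in\mathcal C$ and all $\varepsilon>0$;*

*(iii) $\langle\operatorname{cof}Y,B_{\alpha\alpha}\rangle\ge0$ for all admissible $\alpha$ with $|\alpha|\ge2$, all singular $Y\in\mathcal C_\alpha$ and all $B\in\mathcal K$.*

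**Proof.** Let $\mathcal K'$ consist of the matrices $X+\operatorname{Diag}(u)$ with $X\in\mathcal C$, $u\ge0$ and
$$(u^\beta)^{1/|\beta|}\ge2^n\|X\|\quad\text{for every inadmissible }\beta.$$
Geometric means are concave and positively homogeneous, so $\mathcal K'$ is a convex cone.

Consider (2.1) for an arbitrary $\alpha$. The term $\beta=\emptyset$ is $u^\alpha$, and the terms with admissible $\beta$ are nonnegative. For inadmissible $\beta$, Hadamard's inequality gives
$$|\det X_{\beta\beta}|\le\|X\|^{|\beta|}\le2^{-n}u^\beta,$$
so the corresponding term is at least $-2^{-n}u^\alpha$. There are fewer than $2^n$ such terms. Hence $\mathcal K'\subseteq\mathcal P_0$. Let $\mathcal K$ be a maximal cone containing $\mathcal K'$.

For $X\in\mathcal C$ and large $R$, both $I$ and $X+RI$ lie in $\mathcal K'$, which proves (i). For (ii), take $u_i=\varepsilon$ on $\alpha$ and $u_i=R$ elsewhere. Every inadmissible set has an index outside $\alpha$, so the constraints hold for large $R$.

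Finally, (ii) shows that $B_{\alpha\alpha}+\theta Y+\varepsilon I$ is a $P_0$-matrix for all $\theta,\varepsilon>0$. Letting $\varepsilon\to0$ and using Fact 3 gives (iii). □

The following $4\times4$ matrix will be used to compare two entries.

**Lemma 4.3** *Let $\sigma=\pm1$ and*
$$H=\begin{pmatrix}|t|+u_1&t&a&0\\ t&|t|+u_2&0&-a\\ z&\sigma t&|t|+u_3&t\\ 0&0&t&|t|+u_4\end{pmatrix}.$$

*(i) If $u_1,u_3\ge0$, $u_1u_3\ge az$ and $u_2,u_4\ge|a|$, then $H$ is a $P_0$-matrix.*

*(ii) Let $H_\pm$ be given by $t=\pm1$ and $a=z=u_1=\dots=u_4=0$. Then $H_\pm$ are singular, and for every $B\in\mathcal M^4$,*
$$\langle\operatorname{cof}H_++\operatorname{cof}H_-,B\rangle=2\sigma(B_{13}+B_{24}).$$

**Proof.** (i) By Fact 1 we may take $u_2=u_4=|a|$. Write $h=|t|$, $\tau=h+|a|$, $d_1=h+u_1$ and $d_3=h+u_3$. Let $\mu_\alpha$ be the principal minor on $\alpha$. The minors of order two that are not products of diagonal entries are
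$$\mu_{12}=h|a|+u_1\tau,\qquad\mu_{34}=h|a|+u_3\tau,\qquad\mu_{13}=d_1d_3-az\ge h\max\{d_1,d_3\}.$$
The minors of order three are
$$\begin{aligned}
\mu_{124}&=\tau\mu_{12}\ge0,\\
\mu_{134}&=\tau\mu_{13}-h^2d_1\ge0,\\
\mu_{234}&=\tau\mu_{34}-\sigma ah^2\ge0,\\
\mu_{123}&=\tau\mu_{13}-h^2d_3+\sigma ah^2\ge|a|h(d_3-h)\ge0.
\end{aligned}$$
Finally,
$$\det H=\mu_{12}\mu_{34}-az(\tau^2-h^2)+\sigma ah^2(|a|-u_1).$$
This is nonnegative, because $\mu_{12}\mu_{34}\ge u_1u_3\tau^2+h^2a^2+h^2|a|u_1$.

(ii) For $t=\pm1$ the matrix has the block form $\begin{pmatrix}J&0\\N&J\end{pmatrix}$, with $\det J=0$. The adjugate of $J$ is $vv^T$, where $v=(1,-t)^T$, and $v^TNv=-\sigma$. So the only nonzero block of the adjugate of $H_\pm$ is the lower left one, which equals $-vv^TNvv^T=\sigma vv^T$. Therefore
$$\langle\operatorname{cof}H_\pm,B\rangle=\sigma\big(B_{13}+B_{24}-t(B_{14}+B_{23})\big).$$
Add the two cases. □

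Call an ordered quadruple $(i,i',j,j')$ of distinct indices a *$\sigma$-link* of $\mathcal C$ if two conditions hold:

- The principal submatrix of every $X\in\mathcal C$ on these indices, in this order, is as in Lemma 4.3(i).
- Both $H_+$ and $H_-$ occur among these submatrices.

For the cone $\mathcal K$ of Lemma 4.2, the two lemmas then give
$$\sigma(B_{ij}+B_{i'j'})\ge0\qquad\text{for all }B\in\mathcal K.\tag{4.1}$$

We now produce a two-parameter family of matrices with many links. Let $t_1,t_2$ be variables. We assign to each off-diagonal position $(i,j)$ a linear form $w_{ij}\in\{0,\pm t_1,\pm t_2\}$, in such a way that $(w_{ij},w_{ji})$ is one of the eleven *types*
$$(0,0),\quad(\pm t_c,0),\quad(0,\pm t_c),\quad(t_c,t_c),\qquad c=1,2.$$
The next lemma is the usual extension property of random graphs, which goes back to [5].

**Lemma 4.4** *For $n\ge2\cdot10^7$ there is an assignment with the following properties.*

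*(i) $w_{ij}=0$ whenever $|i-j|=1$.*

*(ii) Let $S$ be a set of at most five indices, with a type prescribed for each $k\in S$. Then there is an index $v$ such that, for every $k\in S$, we have $|v-k|\ge2$ and $(w_{kv},w_{vk})$ is the prescribed type.*

**Proof.** Choose the types of the pairs with $|i-j|\ge2$ independently and uniformly. It suffices to consider $|S|=5$. There are at most $(11n)^5$ prescriptions. Each has at least $n-15$ candidates $v$, which succeed independently with probability $11^{-5}$. So (ii) fails with probability at most
$$(11n)^5\exp\big(-(n-15)/11^5\big).$$
At $n=2\cdot10^7$ this is less than $e^{97-124}$, and it decreases from there on. □

**Theorem 4.5** *Let $n\ge3$. Every maximal cone has dimension at least $n+2$, and every dimension from $2n$ to $n^2$ occurs. If $n\ge2\cdot10^7$, then the dimensions of maximal cones are exactly $n+2,n+3,\dots,n^2$.*

**Proof.** The first assertion combines Proposition 4.1 and Corollary 3.4. For the second, take the assignment of Lemma 4.4 and any set
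$$F\subseteq\{(1,2),(2,3),\dots,(n-1,n)\}.$$
Let $V$ consist of the matrices $X$ for which there are real $t_1,t_2$ with $X_{ij}=w_{ij}(t_1,t_2)$ at all off-diagonal positions outside $F$. The entries on the diagonal and on $F$ are free. All five forms occur outside $F$, so $t_1,t_2$ are determined by $X$, and
$$\dim V=n+2+|F|.$$
As $|F|$ ranges over $0,\dots,n-1$, it suffices to show that $V$ is the span of a maximal cone.

Apply Lemma 4.2 to
$$\mathcal C=\{X\in V:X_{ii}\ge|t_1|+|t_2|\text{ for all }i\}.$$
This cone spans $V$, so the resulting maximal cone satisfies $V\subseteq\operatorname{span}\mathcal K$. Let $B\in\mathcal K$. We must prove that $B\in V$. Below, "position" means an off-diagonal position outside $F$.

*Step 1: links.* Given a position $(i,j)$, choose $c$ such that $t_c$ occurs in neither $w_{ij}$ nor $w_{ji}$. Call $(i',j')$ a *$\sigma$-partner* of $(i,j)$ if $i'$ and $j'$ differ by at least 2 from each other and from $i,j$, and
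$$\begin{gathered}
w_{ii'}=w_{i'i}=w_{jj'}=w_{j'j}=t_c,\qquad w_{ji'}=\sigma t_c,\qquad w_{i'j'}=-w_{ij},\\
w_{i'j}=w_{ij'}=w_{j'i}=w_{j'i'}=0.
\end{gathered}$$
We claim that $(i,i',j,j')$ is then a $\sigma$-link.

For $X\in\mathcal C$, the submatrix has the form of $H$ with $t=t_c$, $a=X_{ij}$ and $z=X_{ji}$, and every $u_k\ge|t_{3-c}|\ge|a|$. If $w_{ij}=0$, then $az=0$. Otherwise $|i-j|\ge2$, so $(j,i)\notin F$ and $|z|\le|t_{3-c}|$. In both cases $u_1u_3\ge az$. The matrices $H_\pm$ arise from $t_c=\pm1$ and $t_{3-c}=0$, with unit diagonal and zero entries on $F$. This proves the claim.

*Step 2: positions with equal forms.* Let $(i,j)$ and $(k,l)$ be positions with four distinct indices and $w_{ij}=w_{kl}$. Use Lemma 4.4(ii) twice, first to choose $i'$ and then $j'$, so that $(i',j')$ is a $(+1)$-partner of $(i,j)$ and a $(-1)$-partner of $(k,l)$. The two sets of requirements share only the pair $\{i',j'\}$, on which they agree. By (4.1),
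$$B_{ij}+B_{i'j'}\ \ge\ 0\ \ge\ B_{kl}+B_{i'j'}.\tag{4.2}$$
Thus $B_{ij}\ge B_{kl}$, and exchanging the two positions gives equality.

If two positions with the same form share an index, Lemma 4.4(ii) supplies a third position with that form which is disjoint from both. Hence there is a function $f$ such that $B_{ij}=f(w_{ij})$ at every position.

*Step 3: linearity.* Each form $w$ occurs at two disjoint positions. For them, (4.2) reads
$$f(w)+f(-w)\ge0\ge f(w)+f(-w).$$
So $f(0)=0$ and $f(-t_c)=-f(t_c)$. This says that $B\in V$, with parameter values $f(t_1)$ and $f(t_2)$. □

## 5 Projection onto principal submatrices

If $\mathcal K$ is a maximal cone, then the closure of $\mathcal K_{[m]}$ is a closed convex cone of $P_0$-matrices containing $\mathcal D_+$. We show that it is subject to no other restriction. Links will move the entries of the leading block into a single row, and the next lemma will impose linear inequalities on that row.

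**Lemma 5.1** *Let $\Lambda$ be a nonempty finite set and $e\in\{\pm1\}^\Lambda$. Let $\xi\in\mathbb R^\Lambda$ satisfy $e_\lambda\xi_\lambda\ge0$ for all $\lambda$, and put $\tau=e^T\xi=\sum_\lambda|\xi_\lambda|$. For $\nu\in\mathbb R$ and $y\in\mathbb R^\Lambda$, define*
$$T(\nu,y,\xi)=\begin{pmatrix}\nu&y^T\\-\xi&\tau I-\xi e^T\end{pmatrix}.$$
*Then $\det T(\nu,y,\xi)=\tau^{|\Lambda|-1}y^T\xi$. If $\nu\ge\max_\lambda|y_\lambda|$ and $y^T\xi\ge0$, then $T(\nu,y,\xi)$ is a $P_0$-matrix.*

**Proof.** Let $\emptyset\ne\beta\subseteq\Lambda$. The matrix $\tau I-\xi_\beta e_\beta^T$ has determinant
$$\tau^{|\beta|-1}\sum_{\lambda\notin\beta}|\xi_\lambda|\ge0,$$
and its adjugate maps $\xi_\beta$ to $\tau^{|\beta|-1}\xi_\beta$. So the principal minor on $\beta$ together with the first index is
$$\tau^{|\beta|-1}\Big(\nu\sum_{\lambda\notin\beta}|\xi_\lambda|+\sum_{\lambda\in\beta}y_\lambda\xi_\lambda\Big).$$
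Taking $\beta=\Lambda$ gives the determinant. Under the stated hypotheses, the bracket is at least $y^T\xi\ge0$. □

**Theorem 5.2** *Let $\mathcal L$ be a closed convex cone of $m\times m$ $P_0$-matrices that contains the nonnegative diagonal matrices. For $n=6m^2-2m+1$ there is a maximal cone $\mathcal K\subseteq\mathcal M^n$ with*
$$\{L+\varepsilon I:L\in\mathcal L,\ \varepsilon>0\}\subseteq\mathcal K_{[m]}\subseteq\mathcal L.$$
*In particular, the closure of $\mathcal K_{[m]}$ is $\mathcal L$.*

**Proof.** Let $\Lambda$ be the set of triples $\lambda=(i,j,e)$ with $i,j\in[m]$ and $e=\pm1$, where $e=1$ if $i=j$. Write $e_\lambda=e$, and write $L_\lambda=L_{ij}$ for a matrix $L$. Define the convex cone
$$\Xi=\Big\{\xi\in\mathbb R^\Lambda:\ e_\lambda\xi_\lambda\ge0\ \ \forall\lambda,\quad\sum_\lambda\xi_\lambda L_\lambda\ge0\ \ \forall L\in\mathcal L\Big\}.$$
Our indices are $1,\dots,m$, one index $o$, and three indices $p_\lambda,q_\lambda,r_\lambda$ for each $\lambda$. Since $|\Lambda|=2m^2-m$, there are $n$ of them. Put $\gamma=\{o\}\cup\{r_\lambda:\lambda\in\Lambda\}$.

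Given $L\in\mathcal L$, $\xi\in\Xi$ and $s,t\in\mathbb R$, define a matrix $X$ as follows. We drop the subscript $\lambda$ from $p,q,r$.

- On $[m]$, it is $L+|t|I$.
- On $\gamma$, it is $T(\|L\|,(L_\lambda)_{\lambda\in\Lambda},\xi)+|t|I$.
- For each $\lambda=(i,j,e)$,
$$\begin{gathered}X_{pp}=X_{qq}=|s|+|t|+\|L\|,\qquad X_{pq}=-L_{ij},\\ X_{op}=X_{po}=X_{rq}=X_{qr}=t,\qquad X_{rp}=-et.\end{gathered}$$
- For each $\lambda$ with $i\ne j$, we set $X_{ip}=X_{pi}=X_{jq}=X_{qj}=t$ and $X_{jp}=et$.
- For each $\lambda$ with $i=j$, we set $X_{ip}=X_{qi}=s$.

All other entries are zero. Let $\mathcal C$ be the set of these matrices plus $\mathcal D_+$. The off-diagonal entries are linear in $(L,\xi,s,t)$, and the diagonal entries are convex and positively homogeneous. So $\mathcal C$ is a convex cone.

Let $\mathcal K$ be given by Lemma 4.2. The set $[m]$ is admissible, so part (ii) of that lemma gives the first inclusion. For the second, let $B\in\mathcal K$.

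*Step 1: inequalities in row $o$.* By Lemma 5.1, the set $\gamma$ is admissible. For $0\ne\xi\in\Xi$, the matrix $Y=T(0,0,\xi)$ belongs to $\mathcal C_\gamma$ and has zero first row. Therefore $\langle\operatorname{cof}Y,B_{\gamma\gamma}\rangle$ is the determinant of $Y$ with that row replaced by the first row of $B_{\gamma\gamma}$. Lemmas 4.2(iii) and 5.1 give
$$\sum_\lambda\xi_\lambda B_{or_\lambda}\ge0\qquad\text{for all }\xi\in\Xi.\tag{5.1}$$

*Step 2: comparison with the leading block.* Fix $\lambda=(i,j,e)$. The quadruple $(o,p,r,q)$ is a $(-e)$-link, with $a=L_{ij}$ and $z=-\xi_\lambda$. Here the condition $u_1u_3\ge az$ holds because $T$ is a $P_0$-matrix, and $H_\pm$ arise from $L=0$, $\xi=0$, $s=0$, $t=\pm1$. By (4.1),
$$e(B_{or}+B_{pq})\le0.\tag{5.2}$$

If $i\ne j$, then $(i,p,j,q)$ is an $e$-link in the same way, with $a=L_{ij}$ and $z=L_{ji}$. This time $u_1u_3\ge az$ holds because $L$ is a $P_0$-matrix. Hence
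$$e(B_{ij}+B_{pq})\ge0.\tag{5.3}$$

If $i=j$, then $e=1$. The only off-diagonal entries on $\{i,p,q\}$ form the cycle $i\to p\to q\to i$, and the determinant there is $X_{ii}X_{pp}X_{qq}-s^2L_{ii}\ge0$. So this set is admissible. Taking $L=0$, $t=0$ and $s=\pm1$ gives the singular submatrices
$$\begin{pmatrix}0&s&0\\0&1&0\\s&0&1\end{pmatrix}.$$
Lemma 4.2(iii) yields $B_{ii}+B_{pq}-s(B_{iq}+B_{pi})\ge0$ for both signs of $s$. Adding the two inequalities gives (5.3) in this case too.

From (5.2) and (5.3) we get $e_\lambda(B_\lambda-B_{or_\lambda})\ge0$ for every $\lambda$. Together with (5.1), this shows that
$$\sum_\lambda\xi_\lambda B_\lambda\ge0\qquad\text{for all }\xi\in\Xi.\tag{5.4}$$

*Step 3: duality.* Let $\Phi$ belong to the dual cone of $\mathcal L$. Its diagonal is nonnegative, because $\mathcal L$ contains the nonnegative diagonal matrices. Put $\xi_{(i,j,e)}=\Phi_{ij}$ if $e\Phi_{ij}>0$, and $\xi_{(i,j,e)}=0$ otherwise. Then $\sum_\lambda\xi_\lambda L_\lambda=\langle\Phi,L\rangle$ for every $L\in\mathcal M^m$, so $\xi\in\Xi$. By (5.4), $\langle\Phi,B_{[m][m]}\rangle\ge0$. Since $\mathcal L$ is closed and convex, $B_{[m][m]}\in\mathcal L$. □

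**Corollary 5.3** *Every closed convex cone $Q\subseteq\mathbb R^k$ is the image of a maximal cone of order at most $6(k+1)^2$ under a coordinate projection.*

**Proof.** Apply Theorem 5.2 to the triangular cone
$$\mathcal L=\Big\{D+\sum_{j=1}^kx_jE^{1,j+1}:D\in\mathcal D_+,\ x\in Q\Big\}\subseteq\mathcal M^{k+1},$$
and project onto the entries $(1,2),\dots,(1,k+1)$. □

## 6 Conclusions

We have determined the zero patterns of maximal convex subcones of $\mathcal P_0$ in every order, and their dimensions in all large orders. We have also identified the closures of their principal projections when the ambient order is allowed to grow. Maximality allows the dimension to exceed that of the diagonal by only two, and it does not limit the convex cones that arise as projections.

Two questions remain open. For $3\le n<2\cdot10^7$, we have not decided which dimensions between $n+2$ and $2n-1$ occur; the threshold comes only from the estimate in Lemma 4.4, which we have not optimized. Also, apart from the cone of Proposition 3.1, our examples are obtained by a maximal extension and are not described by explicit inequalities. We do not know whether, for $n\ge3$, a polyhedral maximal cone can have dimension below $2n$.

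## References

[1] R. A. Brualdi, B. L. Shader: Matrices of Sign-Solvable Linear Systems, Cambridge University Press, Cambridge, 1995.

[2] N. Cohen, I. Lewkowicz: Convex invertible cones and the Lyapunov equation, Linear Algebra Appl. 250 (1997) 105–131.

[3] R. W. Cottle, J. S. Pang, R. E. Stone: The Linear Complementarity Problem, Academic Press, Boston, 1992.

[4] J. Draisma: Small maximal spaces of non-invertible matrices, Bull. London Math. Soc. 38 (2006) 764–776; arXiv:math/0407240.

[5] P. Erdős, A. Rényi: Asymmetric graphs, Acta Math. Acad. Sci. Hungar. 14 (1963) 295–315.

[6] P. Fillmore, C. Laurie, H. Radjavi: On matrix spaces with zero determinant, Linear Multilinear Algebra 18 (1985) 255–266.

[7] C. R. Johnson, M. J. Tsatsomeros: Convex sets of nonsingular and P-matrices, Linear Multilinear Algebra 38 (1995) 233–239.

[8] Y. Wang, N. Xiu, J. Han: On cone of nonsymmetric positive semidefinite matrices, Linear Algebra Appl. 433 (2010) 718–736.
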